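# Recovering signals via least singular vectors of deterministic frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Hung proposed to initialize phase retrieval with the least singular vector of the sensing vectors that give the smallest measurements. They bounded its error for real Gaussian matrices and left open the case of complex and Fourier frames. We find the exact limit of this error, for a uniformly random signal, for every real or complex standardized frame with small coherence and a spectral gap. The frame need not be random, and the ratio $N/n$ stays bounded. For instance, three Fourier patterns with explicit chirp masks give an initialization correlated with the signal. The proof covers general spectral initializations and shows that the formulas known for Haar distributed frames are universal.

## 1 Introduction

A detector in optics or crystallography records the size of a wave and loses its phase. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $A\in\mathbb K^{N\times n}$ have rows $a_i^*$. Phase retrieval asks for a unit vector $x_0\in\mathbb K^n$, up to a global phase, given $b=|Ax_0|$.

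Nonconvex methods for this problem benefit from a good starting point. Chen and Hung [1] let $I$ index the $N_I$ smallest entries of $b$ and take the least right singular vector $x_{\min}$ of the submatrix $A_I$. For real Gaussian $A$ and $N_I\ge(1+c)n$, their Proposition 2.7 gives, with high probability,
$$\|x_0x_0^*-x_{\min}x_{\min}^*\|\le C\,N_I/N.\tag{1.1}$$
They pose the extension to complex frames, and especially to Fourier frames, as future work.

Complex Gaussian matrices were treated in [2]. Lu and Li [3] and Mondelli and Montanari [4] found the exact limiting error of spectral initializations for Gaussian matrices. For matrices with orthonormal columns, Ma et al. [5] predicted the limit and observed that it also fits masked Fourier matrices; see also [6]. The closest earlier result is that of Dudeja, Bakhshizadeh, Ma and Maleki [7], who proved the prediction for complex Haar distributed frames. These proofs of exact limits rely on rotational invariance.

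For structured matrices, Dudeja and Bakhshizadeh [8] proved universality for a fixed number of linearized message passing steps, with a randomly subsampled Hadamard matrix and a Gaussian signal. A result of that kind does not exclude an extreme eigenvector unrelated to the signal. For an arbitrary fixed signal, error bounds are known with polylogarithmically many random masks [9], recently $O(\log^2n)$ [10].

In this paper we obtain the exact error for deterministic frames with bounded $N/n$. Section 1 states the result and checks its hypotheses for several frames. Section 2 proves it for general weights. The main step shows that, below an explicit level, there is no eigenvalue other than the one created by the signal. The appendix contains a resolvent estimate.

### 1.1 Notation

We write $X^*$ for the adjoint, $\|X\|$ for the operator norm and $X\circ Y$ for the entrywise product. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$. The $e_i$ are the coordinate vectors, and $\mathbf e=N^{-1/2}(1,\dots,1)^\top$. We use Schur's inequality
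$$\|B\circ(X^*Y)\|\le\|B\|\max_i\|Xe_i\|\max_j\|Ye_j\|.\tag{1.2}$$

The variable $\zeta$ is standard Gaussian in $\mathbb K$, with $\mathbb E|\zeta|^2=1$, and $\langle w\rangle=\mathbb E|\zeta|^2w(\zeta)$. Positive constants $c,C$ do not depend on $N$. Put $L=\log N$. A sequence is *negligible* if it is $O(L^{-K})$ for every fixed $K$.

### 1.2 The error for standardized frames

As in [1], a frame is *standardized* if $A^*A=I_n$. Fix $\delta>1$ and consider a sequence of standardized frames with $N\to\infty$. Put
$$\Sigma=\delta AA^*,\qquad\Psi=\Sigma-I,\qquad W^+=(|\Sigma_{ij}|^2),\qquad W^-=(\Sigma_{ij}^2).$$
We make two assumptions.

* **(I) Incoherence.** $\max_{i,j}|\Psi_{ij}|\le\mu:=\exp(-(\log\log N)^3)$.
* **(G) Gap.** For a fixed $\gamma\in(0,\delta-1)$, the second largest eigenvalue of $W^+$ is at most $\delta-\gamma$. If $\mathbb K=\mathbb C$, so is the largest eigenvalue of $W^-$.

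Any bound $N^{-c}$ on the entries of $\Psi$ implies (I), and (I) forces $N/n\to\delta$. The matrices $W^\pm$ are positive semidefinite with absolute row sums $\delta+O(\mu)$. Thus (G) asks only for a fixed improvement on the trivial bound. It excludes direct sums, where relative phases are lost, and real frames measuring complex signals, where $x_0$ and $\bar x_0$ give the same data.

**Theorem 1.1.** *Assume (I) and (G). Let $x_0$ be uniform on the unit sphere of $\mathbb K^n$, and let $N_I/N\to p\in(1/\delta,1)$. Define $a,v,\Theta$ by*
$$\mathbb P(|\zeta|\le a)=p,\qquad v=\mathbb E\,|\zeta|^2\mathbf 1_{|\zeta|\le a},\qquad\Theta=(\delta-1)(p-v)^2-p(1-p).$$
*Then, in probability,*
$$\|x_0x_0^*-x_{\min}x_{\min}^*\|^2\longrightarrow\frac{(\delta-1)v(1-v)}{(\delta-1)v(1-v)+\delta\max(\Theta,0)}.$$

The left side equals $1-|x_0^*x_{\min}|^2$. Hence the limiting correlation is positive exactly when $\Theta>0$.

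In the real case, as $p\to0$ with $p\delta$ fixed, the limiting error is asymptotic to
$$\sqrt{\frac\pi6}\;\frac{N_I}{N}\sqrt{\frac{n}{N_I-n}}.$$
For fixed $p$ it tends to zero as $\delta\to\infty$, which the bound (1.1) does not.

### 1.3 Special frames

**Masked Fourier frames.** Let $\mathcal F$ be the unitary Fourier matrix on $\mathbb Z_n$, and let $h_1,\dots,h_K$ be unimodular masks, $K\ge2$. Stack the blocks $K^{-1/2}\mathcal F\operatorname{diag}(h_l)$, so that $\delta=K$. For $l\ne l'$ put $h=h_l\bar h_{l'}$ and
$$\hat h(j)=\frac1n\sum_th(t)e^{-2\pi\mathrm ijt/n},$$
$$\alpha^+(j)=\frac1n\sum_th(t+j)\overline{h(t)},\qquad\alpha^-(j)=\frac1n\sum_th(t)h(j-t).$$

**Proposition 1.2.** *Suppose that for all $l\neq l'$ we have $|\hat h|\le\mu$, $|\alpha^-|\le1-\gamma$, and $|\alpha^+(j)|\le1-\gamma$ for $j\ne0$, where $0<\gamma<1$. Then (I) and (G) hold.*

*Proof.* The diagonal blocks of $\Sigma$ are identities, and its $(l,l')$ block has entries $\hat h(j-j')$. This gives (I).

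The $(l,l')$ block of $W^\pm$ is $\mathcal F\operatorname{diag}(\alpha^\pm)\mathcal F^*$. So $W^\pm$ is unitarily equivalent to a direct sum of $K\times K$ matrices indexed by $j$. For $W^+$ and $j=0$ the summand is the all-ones matrix. Every other summand has norm at most $1+(K-1)(1-\gamma)\le K-\gamma$. ∎

For an odd prime $n>K$, take the chirps $h_l(t)=e^{2\pi\mathrm ilt^2/n}$. Gauss sums give $|\hat h|=|\alpha^-|=n^{-1/2}$, and $\alpha^+(j)=0$ for $j\ne0$. With $K=3$ and $a^2=3/2$ we have $\Theta>0.05$, so three patterns suffice for positive correlation. Masks with independent uniform phases also qualify with high probability, by the bounded differences inequality.

For these frames all coordinate vectors give the same data. Theorem 1.1 therefore cannot hold for every signal.

**Real equiangular tight frames.** If $N=\delta n$, all off-diagonal entries of $W^+$ equal $(\delta-1)/(N-1)$, and both assumptions hold. The Paley frames have $\delta=2$, and then $\Theta>0$ for $a=3/2$.

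**Gaussian matrices.** The QR factor of a Gaussian matrix is Haar distributed and independent of the triangular factor. Concentration on the sphere gives $\max|\Psi_{ij}|\le N^{-1/2+o(1)}$ with high probability.

To check (G), delete columns $i,j$ from rows $i\neq j$ of $\Sigma$. The resulting $2\times(N-2)$ matrix has a right-invariant law. Since $\Sigma^2=\delta\Sigma$, its Gram matrix is $(\delta-1)I_2+O(N^{-1/2+o(1)})$. It can therefore be written as $\sqrt{(\delta-1)/N}\,I_2+O(N^{-1+o(1)})$ times a standard Gaussian matrix. Concentration and a union bound give, for all $i\ne j$,
$$((W^+-I)^2)_{ij}=(\delta-1)^2/N+O(N^{-3/2+o(1)}).$$
In the complex case they also give $((W^--I)^2)_{ij}=O(N^{-3/2+o(1)})$. The diagonal entries are $o(1)$, so (G) holds for any $\gamma<\delta-1$. By invariance, Theorem 1.1 applies here to every fixed signal, in the standardized coordinates.

## 2 Weighted frames

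### 2.1 General weights

Let $f:[0,\infty)\to[0,1]$ have finitely many discontinuities, and consider
$$M=\sum_if(\sqrt N\,b_i)\,a_ia_i^*.$$
We also regard $f$ as a radial function on $\mathbb K$. For $s>0$ put
$$u=\frac1{f+s},\qquad m=\mathbb Eu(\zeta),\qquad m_1=\langle u\rangle,\qquad\beta=\frac{m_1}m-1,$$
$$\Lambda(s)=\frac{1-1/\delta}{m}-s,\qquad\psi(s)=\frac1{m_1}-\frac{1-1/\delta}m.$$
Up to a change of variables, these are the functions of [5, 7]. Direct computation gives
$$\beta>-1,\qquad\psi>-1,\qquad1-(\delta-1)\beta=\delta m_1\psi,\qquad\mathbb E[(f-\Lambda)u^2]=-m\Lambda'.\tag{2.1}$$

The harmonic mean $1/m$ is concave in $s$, so $\{\Lambda'<0\}$ is a half-line. On it $\psi$ increases strictly, since $\psi'+\Lambda'=\langle u^2\rangle/\langle u\rangle^2-1\ge0$. Let $s(\lambda)$ be the inverse of $\Lambda$ on this half-line.

There is $C_0=C_0(\delta)\ge10$ such that $s(\lambda)=-\delta\lambda+O(1)$ extends analytically to $|\lambda|\ge C_0$, with $|s|\ge10$ and $|\beta|\le1/(4\delta)$ there. Whenever $\lambda$ is given, the functions above are evaluated at $s(\lambda)$.

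**Theorem 2.1.** *Assume (I), and let $x_0$ be uniform on the sphere. Suppose that $\psi(s_*)=0$ and $\Lambda'(s_*)<0$ for some $s_*>0$. Put $\lambda_*=\Lambda(s_*)$.*

*(a) If (G) holds, then $\lambda_2(M)\ge\lambda_*+c$ with probability tending to one. Moreover, a least unit eigenvector $x_{\min}$ of $M$ satisfies, in probability,*
$$\lambda_1(M)\to\lambda_*,\qquad|x_0^*x_{\min}|^2\to-\Lambda'(s_*)/\psi'(s_*)>0.$$

*(b) If one of the eigenvalues named in (G) tends to $\delta$, then at least two eigenvalues of $M$ tend to $\lambda_*$ in probability.*

Thus (G) is necessary as well as sufficient for the eigenvalue at $\lambda_*$ to be isolated.

**Remark 2.2.** A suitable weight exists whenever $\delta>3/2$ in the real case, or $\delta>2$ in the complex case. These are the thresholds found for Haar frames in [5–7].

Indeed, let $X=\min(|\zeta|^2,t)$ and $d=c(X-\mathbb EX)$, with $c$ chosen so that $(\delta-1)\langle d\rangle=1$. As $t\to\infty$, both $c$ and $(\delta-1)\mathbb Ed^2$ tend to $1/((\delta-1)\operatorname{Var}|\zeta|^2)<1$. Fix a large $t$ and take $f+s_*$ proportional to $1/(1+d)$. Then $\psi(s_*)=0$ and $\delta\Lambda'(s_*)=(\delta-1)\mathbb Ed^2-1<0$.

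### 2.2 Gaussian signals

Write $x_0=x/\|x\|$ with $x$ standard Gaussian, and put
$$z=\sqrt\delta Ax,\qquad y=z/\sqrt N,\qquad[g]=\operatorname{diag}(g(z_1),\dots,g(z_N)).$$
Then $z$ has covariance $\Sigma$, $\|y\|\to1$, and $\sqrt Nb_i=|z_i|/\|y\|$.

A *test function* is a smooth function of $|z|^2$ that is constant for large $|z|$. **Until Section 2.5, and in the appendix, $f$ is a test function with values in $[0,1]$, and $M=A^*[f]A$.**

In the complex case we put
$$z^+=z,\quad z^-=\bar z,\quad\partial^+=\partial/\partial z,\quad\partial^-=\partial/\partial\bar z,\quad\Sigma^+=\bar\Sigma,\quad\Sigma^-=\Sigma,$$
$$S^+=W^+-I-\delta\operatorname{diag}(\Psi_{11},\dots,\Psi_{NN}),\qquad S^-=W^--I.$$
In the real case $\partial^+=d/dz$, every superscript $-$ is read as $+$, and $\sum_\pm$ has one term. A test function $w$ satisfies $\partial^\pm w=z^\mp\dot w$ for a test function $\dot w$.

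From $\Sigma^2=\delta\Sigma$ and (I) we get
$$S^+\mathbf e=(\delta-1)\mathbf e,\quad\|S^\pm\|\le2\delta,\quad\|S^\pm e_i\|\le C\mu,\quad\|S^\pm-\Sigma^\pm\circ\Psi\|\le C\mu.\tag{2.2}$$
Under (G), all eigenvalues of $S^\pm$, except that of $S^+$ on $\mathbf e$, lie within $O(\mu)$ of $[-1,\delta-1-\gamma]$.

Gaussian integration by parts reads
$$\mathbb E\,z_i^\mp Y=\mathbb E\,D_i^\pm Y,\qquad D_i^\pm=\sum_l\Sigma^\pm_{il}\,\partial_l^\pm.\tag{2.3}$$
We combine it with the Ornstein–Uhlenbeck solution of Stein's equation [11]. If $g$ is smooth with bounded first and second derivatives, then
$$g-\mathbb Eg(\zeta)=\sum_\pm(z^\mp\hat g^\pm-\partial^\pm\hat g^\pm),\qquad\hat g^\pm(z)=\int_0^1\mathbb E(\partial^\mp g)\big(tz+\sqrt{1-t^2}\,\zeta\big)\,dt.\tag{2.4}$$
The functions $\hat g^\pm$ are bounded and Lipschitz. They are odd when $g$ is even, and $\mathbb E\hat g^\pm(\zeta)=\mathbb E\zeta^\pm g(\zeta)$.

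Let $R_0(\lambda)=A(M-\lambda)^{-1}A^*$ and $U=[u]$. For real test functions $w,w'$ put
$$J_w^\pm=[z^\pm w]S^\pm,\qquad\varphi_{ww'}(t)=\langle ww'u\rangle+\frac{\langle wu\rangle\langle w'u\rangle\,t}{m(1-\beta t)}.$$
By (2.1) and (2.2),
$$y=J_1^+\mathbf e/(\delta-1),\qquad\varphi_{11}(\delta-1)=1/\psi.\tag{2.5}$$

**Proposition 2.3.** *Assume (I). Outside an event of negligible probability, the following hold with negligible errors in norm, uniformly for $|\lambda|\ge2C_0$:*
$$\Sigma^\pm\circ R_0\approx U+m^{-1}US^\pm U,\qquad\|R_0y\|_\infty\approx0,$$
$$(J_w^\pm)^*R_0J_{w'}^\pm\approx(S^\pm)^2\varphi_{ww'}(S^\pm).$$
*In the complex case also $(J_w^\pm)^*R_0J_{w'}^\mp\approx0$. The bounds depend on $w,w'$ only through their $C^2$ norms and a radius beyond which they are constant.*

The proof is in the appendix.

### 2.3 Eigenvectors of small eigenvalues

In this subsection and the next, assume (I) and (G), and fix $s_0>0$ such that
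$$\Lambda'(s_0)<0,\qquad(\delta-1-\gamma)\sup_{s\ge s_0}\beta(s)<1.\tag{2.6}$$
Put $E_1=\Lambda(s_0)$. We aim to show that $\lambda_2(M)\ge E_1-o(1)$, so we may assume $E_1>0$.

We remove the eigenvalue created by the signal with a rank-one term:
$$H=[f]+yy^*,\qquad\widetilde M=A^*HA,\qquad R(\lambda)=A(\widetilde M-\lambda)^{-1}A^*.$$
By interlacing, $\lambda_2(M)\ge\lambda_1(\widetilde M)$. Let $\Pi=A\,\mathbf 1_{(-\infty,E_1]}(\widetilde M)A^*$.

We first need a quantitative form of Pringsheim's argument for positive measures. Recall a consequence of the two-constants theorem. If analytic functions are $O(L^C)$ on a fixed domain and negligible on a fixed disc in it, then they are negligible on every compact subset.

**Proposition 2.4.** *Let $\Omega$ be the $r$-neighborhood of $[-3C_0,E_1]$ in $\mathbb C$, with $r\le1$. Let $\nu_N$ be positive measures on $[0,\infty)$ of mass $O(L^C)$, and let $\phi_N$ be analytic and $O(L^C)$ on $\Omega$. Suppose that*
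$$\int\frac{d\nu_N(t)}{t-\lambda}-\phi_N(\lambda)\tag{2.7}$$
*is negligible on a fixed disc about $-3C_0$. Then $\nu_N([0,E_1])$ is negligible.*

*Proof.* Let $E\ge0$ be the supremum of those $t$ for which $\nu_N((-\infty,t])$ is negligible. Suppose $E\le E_1$. Put $h=r/10$ and $t_0=E-2h$, and delete the negligible part of $\nu_N$ on $(-\infty,E-h/2]$.

Now (2.7) is analytic and $O(L^C)$ on $\Omega\cap\{\operatorname{Re}\lambda<E-h\}$. It is therefore bounded by a negligible $\epsilon_N>0$ on $|\lambda-t_0|\le h/2$. Cauchy's estimates give, for every $j\ge0$,
$$\int\frac{d\nu_N(t)}{(t-t_0)^{j+1}}\le L^C(8h)^{-j}+\epsilon_N(h/2)^{-j}.$$
The integrand is positive, so
$$\nu_N((-\infty,E+2h])\le4h\,(L^C2^{-j}+\epsilon_N8^j).$$
With $2^j$ of order $\epsilon_N^{-1/4}$ this is negligible, contrary to the choice of $E$. ∎

**Proposition 2.5.** *Fix $E_0\in(0,E_1)$. Outside an event of negligible probability, $\|y\|\le2$ and the following hold.*

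1. *$\max_i\Pi_{ii}$ is negligible.*
2. *$\|\Pi y\|$ and $\|\Pi[z^\pm\dot fu]S^\pm\|$ are $O(1/L)$, uniformly for $\lambda\in[-1,E_0]$.*
3. *$\Sigma^\pm\circ R(\lambda)-U-m^{-1}US^\pm U$ is negligible, uniformly over those $\lambda\in[-1,E_0]$ with $\|R(\lambda)\|\le L^3$.*

*Proof.* We may assume $\|y\|\le2$ and $\|z\|_\infty\le L$. Near $-3C_0$ we use
$$R=R_0-\frac{R_0yy^*R_0}{1+y^*R_0y}.$$
By Proposition 2.3, (2.5) and $R_0(\lambda)^*=R_0(\bar\lambda)$, there we have
$$\Sigma^\pm\circ R\approx U+m^{-1}US^\pm U,\qquad R_{ii}\approx u(z_i),\qquad(J_w^\pm)^*RJ_w^\pm\approx\mathcal K^\pm(\lambda).\tag{2.8}$$
Here $\mathcal K^\pm=(S^\pm)^2\varphi_{ww}(S^\pm)$, except that the eigenvalue of $\mathcal K^+$ on $\mathbf e$ is
$$(\delta-1)^2\,\frac{\varphi_{ww}(1+\varphi_{11})-\varphi_{w1}^2}{1+\varphi_{11}}\bigg|_{t=\delta-1}.$$

The terms in $(1-\beta t)^{-2}$ cancel in this numerator. Multiply numerator and denominator by $1-(\delta-1)\beta$. The numerator becomes regular, and the denominator becomes $\delta m_1(1+\psi)$, which is positive for $s>0$ by (2.1). For all other eigenvalues $t$ of $S^\pm$, (2.1) and (2.6) give $1-\beta t\ge c$ when $s\ge s_0$. Hence the right sides of (2.8) are analytic and uniformly bounded on $\Omega$, for a small fixed $r$.

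Apply Proposition 2.4 to the spectral measures of $\widetilde M$ at $A^*e_i$ and at $A^*J_w^\pm\xi$, with $\|\xi\|=1$. The outcome, the index $i$ and the vector $\xi$ may be chosen arbitrarily for each $N$, so the conclusions are uniform. Thus $\max_i\Pi_{ii}$ and $\|\Pi J_w^\pm\|$ are negligible. This proves (1).

For (2), take $w=1$, and then $w=\dot fu$ at $\lceil L\rceil$ equally spaced values of $\lambda$. Between these values, use that $[z^\pm\dot fu]$ is Lipschitz in $\lambda$.

Finally, (1.2) gives
$$\|\Sigma^\pm\circ(\Pi R)\|\le\delta\|R\|\max_i\Pi_{ii}.\tag{2.9}$$
So the first relation in (2.8) also holds for $(I-\Pi)R$. This matrix is analytic and bounded for $\operatorname{Re}\lambda<(E_0+E_1)/2$, and the two-constants theorem extends the relation to $[-1,E_0]$. A second use of (2.9) proves (3). ∎

### 2.4 The second eigenvalue

Proposition 2.5 shows that eigenvectors below $E_1$ would be spread out. We now use this to exclude them. We smooth the least eigenvalue with a barrier of the kind introduced by Batson, Spielman and Srivastava [12]. High resolvent powers are also combined with Gaussian integration by parts in [13].

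**Proposition 2.6.** *For every $\epsilon>0$, $\mathbb P(\lambda_2(M)\le E_1-\epsilon)\to0$.*

*Proof.* We may assume $\epsilon<E_1$. Put $E_0=E_1-\epsilon/2$, $k=\lceil L\rceil$ and $\eta=k^{-2}$. Define $\ell<\lambda_1(\widetilde M)$ by
$$\operatorname{tr}\Phi=1,\qquad\text{where}\quad\Phi=T^k,\quad T=\eta R(\ell).$$
By the implicit function theorem, $\ell$ is smooth in $z$. We have $0\preceq T\preceq I$. Since $n^{1/k}\le3$, we also have
$$\ell\ge-3\eta,\qquad\operatorname{tr}T^{k-1}\le3,\qquad\operatorname{tr}T^{k+1}\ge1/3.$$
As $H\succeq[f]$, it follows that
$$\sum_i(f(z_i)-\ell)\Phi_{ii}\le\operatorname{tr}((H-\ell)\Phi)=\eta\operatorname{tr}T^{k-1}\le3\eta.\tag{2.10}$$
We shall evaluate the left side in a second way.

*Step 1: derivatives.* For $D=D_i^\pm$,
$$D\ell=\frac{\operatorname{tr}(T^{k+1}DH)}{\operatorname{tr}T^{k+1}},\qquad D\Phi=-\frac1\eta\sum_{\substack{j+j'=k+1\\ j,j'\ge1}}T^j(DH-D\ell)T^{j'}.\tag{2.11}$$
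The matrix $D_i^\pm H$ is the diagonal matrix with entries $\Sigma_{il}^\pm\partial^\pm f(z_l)$, plus one or both of $N^{-1/2}\Sigma e_iy^*$ and its adjoint.

Work on the event of Proposition 2.5, suppose $\ell\le E_0$, and evaluate $u$ at $\lambda=\ell$. Since $\|(I-\Pi)T\|\le C\eta$,
$$T_{ii}\le C\eta,\qquad(T^2)_{ii}\le C\eta^2,\qquad\operatorname{tr}((I-\Pi)\Phi)\le N(C\eta)^k.$$
The last quantity is negligible, so $\|\Phi y\|\le C/L$. Moreover,
$$|D_i^\pm\ell|\le C\big((T^{k+1})_{ii}+\mu+N^{-1/2}\big)\le C\eta^2.\tag{2.12}$$
We claim that, for any numbers $c_i$ bounded by a constant,
$$\sum_ic_iD_i^\pm\Phi_{ii}=-2\sum_ic_i\,u(z_i)\,\partial^\pm f(z_i)\,\Phi_{ii}+O(1/L).\tag{2.13}$$
There are four kinds of terms in (2.11).

(i) The terms containing $D\ell$ contribute $O(k\eta)$, by (2.12).

(ii) Consider the rank-one terms. Because $T\Sigma=\delta T$, each contributes at most
$$C\eta^{-1}\max_i(T^j)_{ii}\,\|T^{j'}y\|,$$
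or the same expression with $j,j'$ exchanged. The displayed bound is $O(\eta)$ for $j\ge2$ and $O(\|\Phi y\|)$ for $j=1$. The total is $O(1/L)$.

(iii) Consider the diagonal part of $DH$. Expand both powers of $T$ in eigenvectors and use $\|\Sigma^\pm\|=\delta$. This gives
$$\Big|\sum_{i,l}c_i\Sigma_{il}^\pm\,\partial^\pm f(z_l)\,(T^j)_{il}(T^{j'})_{li}\Big|\le C\sum_i(T^j)_{ii}(T^{j'})_{ii}.\tag{2.14}$$
If $j,j'\ge2$, log-convexity of moments bounds the last sum by $\sum_i(T^2)_{ii}(T^{k-1})_{ii}\le C\eta^2$. These terms contribute $O(k\eta)$ in total.

(iv) The diagonal part with $j=1$ contributes
$$-\operatorname{tr}\big(\operatorname{diag}(c_i)\,(\Sigma^\pm\circ R(\ell))\,[\partial^\pm f]\,\Phi\big).$$
By Proposition 2.5(3), we may replace $\Sigma^\pm\circ R(\ell)$ by $U+m^{-1}US^\pm U$. The summand $U$ gives half of the main term of (2.13). The other summand gives $O(1/L)$, because $S^\pm U[\partial^\pm f]\Pi$ is the adjoint of the matrix in Proposition 2.5(2). The term with $j'=1$ is the complex conjugate of a term of the same form with the opposite superscript, and it gives the other half.

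This proves (2.13). For later use we also need bounds valid for every outcome. From $T\preceq I$ and $\sum_i(T^j)_{ii}(T^{j'})_{ii}\le\sum_iT_{ii}\Phi_{ii}\le1$, the same formulas give
$$|D_i^\pm\ell|\le C(1+\|y\|),\qquad\Big|\sum_ic_iD_i^\pm\Phi_{ii}\Big|\le CL^3(1+\|y\|).\tag{2.15}$$

*Step 2: integration by parts.* For $\ell<E_1$ put
$$\omega_i=(f(z_i)+s(\ell))^2\,\Phi_{ii},\qquad\text{so that}\quad s_0^2\le\sum_i\omega_i\le C.$$
The derivative of the first factor cancels the main term of (2.13). Hence, under the conditions of that formula,
$$\sum_ic_iD_i^\pm\omega_i=O(1/L).\tag{2.16}$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one below $E_1-\epsilon$ and vanishes above $E_0$. Put
$$g_\lambda=\chi(\lambda)\frac{f-\lambda}{(f+s(\lambda))^2},\qquad\bar g_\lambda=\mathbb Eg_\lambda(\zeta).$$
By (2.1) and (2.6), $\bar g_\lambda=-\chi(\lambda)\,m\Lambda'\ge c\chi(\lambda)$ for $\lambda\ge-1$. Apply (2.4) to $g_\lambda$, set $\lambda=\ell$, and use (2.3):
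$$\begin{aligned}\mathbb E\sum_i(g_\ell(z_i)-\bar g_\ell)\,\omega_i=\sum_\pm\mathbb E\sum_i\Big(&\hat g_\ell^\pm(z_i)\,D_i^\pm\omega_i+\Psi_{ii}\,(\partial^\pm\hat g_\ell^\pm)(z_i)\,\omega_i\\&+(\partial_\lambda\hat g_\lambda^\pm)|_{\lambda=\ell}(z_i)\,(D_i^\pm\ell)\,\omega_i\Big).\end{aligned}$$
The integrand on the right vanishes for $\ell>E_0$. On the event of Proposition 2.5 it is $O(1/L)$, by (I), (2.12) and (2.16). The complementary event contributes a negligible amount, by (2.15) and Cauchy–Schwarz.

On the other hand, $\sum_ig_\ell(z_i)\omega_i\le3\eta$ by (2.10). Therefore
$$cs_0^2\,\mathbb E\chi(\ell)\le\mathbb E\,\bar g_\ell\sum_i\omega_i\le3\eta+O(1/L).$$
Since $\ell<\lambda_2(M)$, the proposition follows. ∎

### 2.5 Recoverability

*Proof of Theorem 2.1.* We return to a general weight $f$. Given $\epsilon>0$, choose test functions $0\le f_-\le f_+\le1$ such that
$$\mathbb E(1+|\zeta|^2)(f_+-f_-)(\zeta)\le\epsilon,\qquad f_-(z)\le f(\theta|z|)\le f_+(z)$$
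for all $z$ and all $\theta$ near one. To do so, let $f_-=0$ and $f_+=1$ near the origin, near infinity and near the discontinuities, and use uniform continuity elsewhere. With probability tending to one,
$$A^*[f_-]A\preceq M\preceq A^*[f_+]A.\tag{2.17}$$

Resolvents at negative $\lambda$ reverse this order. Proposition 2.3 and (2.5), followed by $\epsilon\to0$, give
$$x_0^*(M-\lambda)^{-1}x_0\to1/\psi(s(\lambda)),\qquad\lambda\le-2C_0.\tag{2.18}$$
So the spectral measure of $M$ at $x_0$, which is supported in $[0,1]$, converges weakly in probability to the measure $\nu$ with this Stieltjes transform.

(a) For $s\ge s_*$ we have $\psi\ge0$, that is, $(\delta-1)\beta\le1$. Hence (2.6) holds for some $s_0<s_*$. It also holds for $f_-$ when $\epsilon$ is small, because $\Lambda'(s_0)$ converges and $\beta$ converges uniformly on $s\ge s_0$. Since $\Lambda(s_0)>\lambda_*$, Proposition 2.6 and (2.17) give $\lambda_2(M)\ge\lambda_*+c$ with probability tending to one.

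The right side of (2.18) is real and meromorphic along $(-\infty,\Lambda(s_0)]$, with a single simple pole at $\lambda_*$. By Stieltjes inversion, the restriction of $\nu$ to this half-line is an atom at $\lambda_*$ of mass $-\Lambda'(s_*)/\psi'(s_*)$. Only one eigenvalue of $M$ can lie below $\lambda_*+c$. It must therefore converge to $\lambda_*$ and carry this mass.

(b) There is a unit eigenvector $\xi$ of $S^+$ orthogonal to $\mathbf e$, or of $S^-$ in the complex case, whose eigenvalue tends to $\delta-1$. Let $Y$ have columns $y$ and $[z^\pm]\xi$, with the corresponding sign. As above, Proposition 2.3 and (2.17) give
$$Y^*A(M-\lambda)^{-1}A^*Y\to I_2/\psi(s(\lambda)).$$
The associated matrix-valued spectral measure converges to $\nu I_2$, and $\nu$ has an atom at $\lambda_*$. Hence the spectral projection of $M$ onto any neighborhood of $\lambda_*$ has rank at least two, with probability tending to one. ∎

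*Proof of Theorem 1.1.* For Lipschitz $g$, the Gaussian Poincaré inequality bounds the variance of $N^{-1}\sum_ig(z_i)$ by $C/N$. Thus the $N_I$-th smallest $|z_i|$ converges to $a$. It follows that $M=A_I^*A_I$ satisfies (2.17) with $f=\mathbf 1_{[0,a]}$, and the preceding proof applies to it.

Put $r=s+1-p$, $r_c=\sqrt{(\delta-1)p(1-p)}$ and $r_*=(\delta-1)(p-v)$. Then
$$m=\frac r{s(s+1)},\qquad m_1=\frac{r+p-v}{s(s+1)},$$
$$\Lambda=p+\frac1\delta\Big(1-2p-r-\frac{r_c^2}r\Big),\qquad\psi=\frac{s(s+1)(r-r_*)}{\delta\,r(r+p-v)}.$$
Here $0<v<p$ and $r_*^2-r_c^2=(\delta-1)\Theta$. The condition $p>1/\delta$ ensures that $s>0$ for $r\ge r_c$.

If $\Theta>0$, then $r=r_*$ gives the required $s_*$. At this point
$$-\Lambda'=\frac{\Theta}{\delta(\delta-1)(p-v)^2},\qquad\psi'+\Lambda'=\frac{v(1-v)}{\delta^2(p-v)^2}.$$
Substituting into $1+\Lambda'/\psi'$ gives the stated limit.

Suppose $\Theta\le0$, and let $\lambda_c$ be the value of $\Lambda$ at $r=r_c$. Since $\psi>0$ for $r>r_c$, the measure $\nu$ from (2.18) has no mass below $\lambda_c$. It has no atom at $\lambda_c$, because $(\lambda_c-\Lambda)/\psi=O(r-r_c)$.

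However, $\lambda_c$ belongs to the support of $\nu$. Otherwise $1/\psi$ would be an analytic function of $\Lambda$ near $r_c$, and the rational function $\psi$ would be invariant under $r\mapsto r_c^2/r$. Its only negative zero $-p$ and its only negative pole $v-p$ would then both equal $-r_c$, which is impossible.

Thus $\lambda_1(M)\le\lambda_c+o(1)$. For every $\epsilon>0$ it follows that $|x_0^*x_{\min}|^2\le\nu([0,\lambda_c+\epsilon])+o(1)$ in probability. Let $\epsilon\to0$. ∎

### 2.6 Conclusions

For incoherent standardized frames with a gap, the limiting error of the Chen–Hung initialization depends only on the field, $N/n$ and $N_I/N$. This answers their question for masked Fourier frames and typical signals, with a fixed number of explicit masks. The results concern the initialization. They do not assert convergence of a subsequent nonconvex iteration, which for deterministic frames is a natural next problem.

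## Appendix A. The resolvent far from the spectrum

We prove Proposition 2.3. Let $Y(z)$ be a smooth matrix function with dimensions at most $N^2$ and derivatives of polynomial growth. Put
$$V(Y)^2=\Big\|\sum_{l,\pm}\partial_l^\pm Y(\partial_l^\pm Y)^*\Big\|+\Big\|\sum_{l,\pm}(\partial_l^\pm Y)^*\partial_l^\pm Y\Big\|.$$
For $q=1,2$ we have
$$(\mathbb E\|Y-\mathbb EY\|^q)^{1/q}\le C\sqrt L\,(\mathbb EV(Y)^q)^{1/q}.\tag{A.1}$$
Indeed, the Maurey–Pisier inequality [14] bounds $\mathbb E\|Y-\mathbb EY\|^q$ by $(\pi/2)^q\,\mathbb E\|dY(z)[z']\|^q$, where $z'$ is an independent copy of $z$. Since $\Sigma\preceq\delta I$, Jensen's inequality lets us replace $z'$ by $\sqrt\delta$ times a standard Gaussian vector. The bound for matrix Gaussian series [15, Theorem 4.1.1] then gives (A.1). Applied to block diagonal matrices, (A.1) also controls maxima over entries or rows.

In Steps 1–3 we take $|\lambda|=L$. We write $\|X\|_{(2)}=(\mathbb E\|X\|^2)^{1/2}$, and $X\simeq Y$ if $\mathbb E\|X-Y\|\le\mu L^C$.

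**Step 1: centering.** Let $d=u/m-1$. Then $\mathbb Ed(\zeta)=0$ and $\langle d\rangle=\beta$. Both $d$ and its derivatives are $O(1/L)$. As in the linearization used in [5, 8], we work with the product $\Psi[d]$, and put
$$G=(I-\Psi[d])^{-1}\Psi.$$
Then $\|G\|\le C$ and $\partial_l^\pm G=\partial^\pm d(z_l)\,Ge_le_l^*G$. We claim that
$$R_0=U+m^{-1}UGU.\tag{A.2}$$

Let $P=AA^*$ and $B=I+m^{-1}UG$. The definition of $G$ reads $\delta PG=(\delta P-I)B$. Hence $B=PB$ and $PG=(1-1/\delta)B$. Since $[f]-\lambda=U^{-1}-(1-1/\delta)/m$, we get $P([f]-\lambda)BU=P$. So $BU=R_0$, as claimed.

**Step 2: entrywise products.** Put
$$\epsilon_1=\big\|\max_{i,j}|G_{ij}|\big\|_{(2)},\qquad\epsilon_2=\max_\pm\|\Sigma^\pm\circ G-S^\pm\|_{(2)},\qquad\epsilon_3=\|\mathbb EG-\Psi\|.$$
We have $\sum_l|G_{il}G_{lj}|^2\le C\max_{i,j}|G_{ij}|^2$, so (A.1) gives
$$\epsilon_1\le\mu+\epsilon_3+CL^{-1/2}\epsilon_1.$$

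A derivative of $\Sigma^\pm\circ G$ in coordinate $l$ is $O(1/L)$ times $\operatorname{diag}(Ge_l)\,\Sigma^\pm\operatorname{diag}(e_l^*G)$. The product of the latter matrix with its adjoint is at most $\delta^2\max_j|G_{lj}|^2\operatorname{diag}(|G_{il}|^2)_i$, and similarly in the other order. Summing over $l$ gives $V(\Sigma^\pm\circ G)\le CL^{-1}\max|G_{ij}|$. Together with (1.2) and (2.2), this yields
$$\epsilon_2\le C\mu+2\epsilon_3+CL^{-1/2}\epsilon_1.$$

Finally, $G-\Psi=\Psi[d]G$. Applying (2.3) and (2.4) in each row gives
$$\mathbb E[d]G=\sum_\pm\mathbb E\,[\hat d^\pm](\Sigma^\pm\circ G)[\partial^\pm d]G+O(\mu).$$
Replacing $\Sigma^\pm\circ G$ by $S^\pm$ costs $CL^{-2}\epsilon_2$. For a fixed unit vector $\xi$, the row $\xi^*[\hat d^\pm]S^\pm$ has mean zero, since $\hat d^\pm$ is odd. The Gaussian Poincaré inequality therefore gives
$$\mathbb E\|\xi^*[\hat d^\pm]S^\pm\|^2\le C\sum_l|\xi_l|^2\|S^\pm e_l\|^2\le C\mu^2.$$
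Hence $\epsilon_3\le C\mu+CL^{-2}\epsilon_2$. The three inequalities imply
$$\epsilon_1+\epsilon_2+\epsilon_3\le C\mu.\tag{A.3}$$

**Step 3: compressions.** Let $S,S'\in\{S^+,S^-\}$. If $|\nabla g|\le C(1+|z|)$, then (A.1) and (2.2) give
$$\|S[g]S'-\mathbb Eg(\zeta)\,SS'\|_{(2)}\le\mu L^C.\tag{A.4}$$

Let $g,g'$ be smooth, odd and Lipschitz. The matrix $G[g']S'$ has mean zero, by the symmetry $z\mapsto-z$. Let $\Xi$ be its largest row norm. Its $i$-th row has derivatives
$$G_{il}\big(\partial^\pm d(z_l)\,e_l^*G[g']S'+\partial^\pm g'(z_l)\,e_l^*S'\big).$$
Thus (A.1) gives $\|\Xi\|_{(2)}\le C\sqrt L\,(L^{-1}\|\Xi\|_{(2)}+\mu)$, and so
$$\|\Xi\|_{(2)}\le C\sqrt L\,\mu.\tag{A.5}$$
The same bound holds for the largest column norm $\Xi'$ of $S[g]G$.

Now let $Y=S[g]G[g']S'$. Each $\partial_l^\pm Y$ is a sum of three bounded multiples of matrices $Xe_le_l^*X'$, with $X\in\{S,S[g]G\}$ and $X'\in\{S',G[g']S'\}$. Hence
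$$V(Y)\le C(\mu+\Xi+\Xi')(1+\|z\|_\infty),\qquad\text{and so}\qquad Y\simeq\mathbb EY.$$

It remains to compute the mean. Suppose first that $\mathbb K=\mathbb C$, and that $g,g'$ are test functions multiplied both by $z$ or both by $\bar z$. Then $\mathbb EY=0$ by the symmetry $z\mapsto\mathrm iz$.

For the other case, fix a sign, put $S=S^\pm$, and define, for possibly complex test functions,
$$Z(w)=\mathbb E\,S[z^\mp w]\,G\,[z^\pm w']S.$$
With $g=z^\mp w$ and $g'=z^\pm w'$, formulas (2.3) and (2.4) give
$$\mathbb E[g]G[g']\simeq\sum_{\tau=\pm}\mathbb E\,[\hat g^\tau](\Sigma^\tau\circ G)\big([\partial^\tau d]G[g']+[\partial^\tau g']\big).$$
Multiply by $S$ on both sides. Replace $\Sigma^\tau\circ G$ by $S^\tau$ using (A.3). Then apply (A.4) to $S[\hat g^\tau]S^\tau$ and to $S^\tau[\partial^\tau g']S$.

The mean of $\hat g^\tau$ is $\langle w\rangle$ when $\tau$ is the fixed sign, and zero otherwise. The mean of $\partial^\pm g'$ is $\langle w'\rangle$. Therefore
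$$Z(w)\simeq\langle w\rangle\,S\big(Z(\dot d)+\langle w'\rangle S^2\big).$$
Integration by parts gives $\langle\dot d\rangle=\langle d\rangle-\mathbb Ed=\beta$. Taking $w=\dot d$, solving for $Z(\dot d)$ and substituting back, we obtain
$$Z(w)\simeq\langle w\rangle\langle w'\rangle\,S^3(I-\beta S)^{-1}.\tag{A.6}$$

Insert (A.3)–(A.6) into (A.2), with $wu,w'u$ in place of $w,w'$. For the estimate of $R_0y$, use also (2.5) and $\mathbb E\|y\|_\infty\le\mu$. This proves every relation of Proposition 2.3 in the sense of $\simeq$, uniformly on $|\lambda|=L$.

**Step 4: a fixed circle.** Let $\mathcal E(\lambda)=\sum_{j\ge0}\mathcal E_j\lambda^{-j}$ be the matrix or vector error in one of these relations. It is analytic for $|\lambda|\ge C_0$, and it is bounded there by $L^C$ when $\|z\|_\infty\le L$. By Markov's inequality, outside an event of negligible probability, the average of its norm over $|\lambda|=L$ is at most $\mu^{1/2}$. Cauchy's formula gives
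$$\|\mathcal E_j\|\le\min(\mu^{1/2}L^j,\;L^CC_0^j).$$
Split the series at $j_0=(\log L)^2/4$, where $L^{j_0}=\mu^{-1/4}$. For $|\lambda|\ge2C_0$ we get
$$\|\mathcal E(\lambda)\|\le2\mu^{1/4}+2L^C2^{-j_0},$$
which is negligible. ∎
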